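# Phase Symmetry and Sharp Stability Thresholds of ADMM for Distributed AC OPF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AC optimal power flow (OPF) problem is unchanged when all voltages are rotated by a common phase, but the multipliers of its distributed formulation in rectangular coordinates rotate with them. This paper determines what this symmetry does to the alternating direction method of multipliers (ADMM). For every network and partition, a regular KKT point is unstable under vanilla ADMM when the penalty is below $\rho_*$, the ratio of the norm of the consensus multiplier to the norm of the boundary voltages. The threshold is exact on a two-bus network, where smaller penalties produce attracting rotating waves with a constant nonzero residual. For the two-level ADMM of Sun and Sun with a large fixed penalty $\beta$, we find a sharp cutoff at $2\rho_*^{-2}\beta^2\ln\beta$ inner iterations per multiplier update. The method converges locally and linearly below the cutoff and, under a nondegeneracy condition, is unstable above it. If the inner problems are solved to local optimality, the voltages change sign at every update, and the residual is asymptotically twice that of the plain penalty method.

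**Index Terms.** Distributed optimization, optimal power flow, ADMM, augmented Lagrangian method, symmetry, local stability.

## I. Introduction

Regional decomposition lets several operators solve an AC OPF problem while exchanging only boundary voltages and multipliers. ADMM is the usual coordination scheme, and it is sensitive to its penalty $\rho$. Sun and Sun [1] proposed a globally convergent two-level ADMM and reported two observations that their theory leaves unexplained. First, on a 30-bus system, vanilla ADMM oscillates for $\rho$ between 1000 and 4000. For $\rho=5000$ it settles at a nonzero residual and a cost below the conic lower bound, and for a larger penalty it converges. Second, the outer multiplier accelerates the two-level method, which they tentatively attribute to the local convergence of the augmented Lagrangian method (ALM).

The model in [1] uses rectangular coordinates and has no reference bus, so its solutions form circles. In this paper, we ask whether ADMM can hold still on such a circle, and we answer with explicit thresholds.

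### A. Literature Review

ADMM has long been applied to regional OPF [2], and numerical failures are documented in [1], [3]. Local convergence for a sufficiently large penalty is proved in [4] for vanilla ADMM and in [5] for the two-level method. Both works use second-order conditions that isolate the solution, which excludes the phase-invariant model. Recent results [6], [7] give further sufficient penalties for nonconvex composite problems, together with constructed counterexamples. We know of no earlier necessary penalty that applies to every regular OPF instance.

Wang, Yin and Zeng [8] give an example on which ADMM converges while ALM diverges for every bounded penalty. Dolgopolik [9] shows that optimal solutions with disjoint multiplier sets force the penalties or multipliers of ALM to be unbounded. The divergence of the penalty in our Theorem 4 is a local relative of these results. The sign reversal, the factor two, and the cutoff between the ADMM and ALM regimes appear to be new.

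Drift along a symmetry orbit is a classical bifurcation [10], and it is known to arise in non-reciprocal dynamics [11]. We also use the reduction to principal angles familiar from Douglas–Rachford splitting [12].

### B. Contribution

We derive a conservation law for vanilla ADMM and show that regular KKT points are unstable for $\rho<\rho_*$ (Theorems 1 and 2). We prove local linear convergence of the two-level ADMM with a fixed penalty and finitely many inner iterations, and we find the sharp limit on their number (Theorem 3). We show that with exact inner minimization no multiplier gives an asymptotically smaller residual than the zero multiplier (Theorem 4). In large networks, a reference bus removes neither the threshold $\rho_*$ nor the need for a large ALM penalty (Theorem 5). Finally, we solve a two-bus instance explicitly (Theorem 6).

### C. Notation and Organization

We write $\mathbf j=\sqrt{-1}$ and regard $\mathbb C^n$ as a real space with $\langle a,b\rangle=\operatorname{Re}\sum_i\bar a_ib_i$. Transposes refer to this inner product. Section II recalls the model and the algorithms. Sections III and IV treat vanilla and two-level ADMM, Section V gives the example, and Section VI concludes. All proofs are in the Appendix.

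## II. Background

### A. Distributed AC OPF and Its Symmetry

The network is partitioned into $R$ regions. Region $r$ controls a vector $x^r$ containing its generation, its complex voltages $V_i$, and a copy of each voltage across a tie-line. Its compact feasible set $\mathcal X_r$ is defined by the balance equations

$$p_i^g-p_i^d+\mathbf j(q_i^g-q_i^d)=V_i\sum_l\overline{Y_{il}V_l}$$

and by limits on generation, squared voltage magnitudes and squared flows. Let $\mathcal X=\prod_r\mathcal X_r$, and let $c(x)$ be the smooth generation cost.

The vector $v=Ax\in\mathbb C^n$ lists all regional versions of the boundary voltages. Let $L$ be the complex subspace on which versions of the same voltage agree. Let $P$ be the orthogonal projector onto $L$, and put $Q=I-P$ and $J=P-Q$. The problem is

$$\min_{x\in\mathcal X}\ c(x)\quad\text{s.t.}\quad QAx=0. \tag{1}$$

The global copies of [1] form a vector $w\in L$. They are confined there to a box, which we take large enough to be inactive. All consensus multipliers and slacks are initialized in $L^\perp$, and then remain there.

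Multiplying the voltages of one region by $e^{\mathbf j\theta}$ preserves the cost and every regional constraint function. Let $U_\theta$ denote this rotation applied to all regions, so that $AU_\theta=e^{\mathbf j\theta}A$. If $(x^*,y^*)$ is a KKT pair of (1), so is $(U_\theta x^*,e^{\mathbf j\theta}y^*)$.

### B. Vanilla and Two-level ADMM

In both algorithms, the regions compute $x^{t+1}$ and $v^{t+1}=Ax^{t+1}$ from

$$\min_{x\in\mathcal X}\ c(x)+\tfrac\rho2\|Ax-s^t\|^2. \tag{2}$$

Vanilla ADMM is

$$s^t=w^t-y^t/\rho,\qquad w^{t+1}=Pv^{t+1},\qquad y^{t+1}=y^t+\rho Qv^{t+1}. \tag{3}$$

The two-level ADMM has an outer penalty $\beta$ and an outer multiplier $\mu$, which is $-\lambda$ in [1]. Its inner level addresses the relaxation

$$\min_{x\in\mathcal X}\ \Phi(x):=c(x)+\langle\mu,QAx\rangle+\tfrac\beta2\|QAx\|^2. \tag{4}$$

It uses $\rho=2\beta$, a slack $z$, and an inner multiplier $y^t=\mu-\beta z^t$. Eliminating $y^t$ from Algorithm 1 of [1] gives

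$$s^t=w^t-\tfrac12z^t-\mu/\rho,\qquad w^{t+1}=Pv^{t+1},\qquad z^{t+1}=\tfrac13(z^t-2Qv^{t+1}). \tag{5}$$

The outer update is $\mu\leftarrow\mu-\beta z$, and we take its safeguarding bounds to be inactive. The next inner level starts from the current $w$ and $y$, hence from $z=0$. We write $\mathrm{TL}(\beta,N)$ for this algorithm with fixed $\beta$ and $N$ inner iterations per update. Its state is $(w,\mu)$.

### C. Regularity and Stability

Fix a KKT pair $(x^*,y^*)$ of (1), with $v^*=Ax^*\neq0$ and $y^*\in L^\perp$. Let $T$ be the tangent space at $x^*$ to the active constraints of $\mathcal X$, and let $H$ be the Hessian of the Lagrangian. Let $\xi_r\in T$ be the velocity of the rotation of region $r$, and put $\xi=\sum_r\xi_r$, so that $A\xi=\mathbf jv^*$. We write $v_r^*$ and $y_r^*$ for the vectors $v^*$ and $y^*$ with the entries outside region $r$ set to zero.

**Assumption 1.**

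(a) Linear independence of the active constraints and strict complementarity hold for (1) at $x^*$, and $y^*\ne0$. In particular, $QAT=L^\perp$.

(b) $H(d,d)>0$ for every $d\in T$ with $QAd=0$ and $d\notin\mathbb R\xi$.

Part (b) is the usual second-order condition modulo rotation. The central quantity of this paper is

$$\boxed{\ \rho_*=\|y^*\|/\|v^*\|.\ }$$

We call $\rho$ *admissible* if $H+\rho A^\top A$ is positive definite on $T$. Under Assumption 1, the admissible values form a half-line, and below its endpoint $x^*$ is not even a local minimizer of its own subproblem.

For admissible $\rho$, the sensitivity theorem [13] gives a smooth branch $x(s)$ of strict local minimizers of (2), with $x(s^*)=x^*$ at $s^*=v^*-y^*/\rho$. The derivative of $Ax(s)$ at $s^*$ is

$$K=\rho A(H+\rho A^\top A)^{-1}A^\top,$$

with all operators restricted to $T$. In statements about stability, the regions follow this branch and its rotations. The KKT pair then generates a circle of fixed points of either algorithm.

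**Definition 1.** An invariant circle is *attracting* if every nearby trajectory converges linearly to a trajectory on it. It is *unstable* if it has a neighborhood that the trajectory of Lebesgue-almost every point leaves.

## III. A Penalty Threshold for Vanilla ADMM

The symmetry gives a conservation law that requires no regularity.

**Theorem 1 (Area Law).** *If each $x^{t+1}$ is a stationary point of (2), then (3) satisfies*

$$\rho^2\langle\mathbf jw^t,w^{t+1}\rangle=\langle\mathbf jy^t,y^{t+1}\rangle. \tag{6}$$

*In particular, a rotating wave $(w^t,y^t)=e^{\mathbf j\omega t}(w,y)$ with $\sin\omega\ne0$ has*

$$\|y\|=\rho\|w\|,\qquad \|Qv^{t+1}\|=2|\sin(\omega/2)|\,\|w\|.$$

Thus the voltages and the scaled multipliers sweep out equal signed areas. A rotating wave has constant cost and constant residual norm, so a plot of these quantities suggests convergence to an infeasible point. Such waves can lie arbitrarily close to the KKT circle only at $\rho=\rho_*$. Below this value, the circle is always unstable.

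**Theorem 2 (Penalty Threshold).** *Suppose Assumption 1(a) holds. For every admissible $\rho<\rho_*$, the linearization of (3) has a real eigenvalue larger than one, and the KKT circle is unstable.*

Three comments are in order.

1) The theorem applies to global optima, and $\rho_*$ involves no second derivatives.

2) Let $\psi_i$ be the complex nodal price at bus $i$. If no limit involving the copy of a foreign bus $l$ in region $r$ is active, stationarity in that copy makes its multiplier $-\sum_i\overline{\psi_iY_{il}}\,V_i$, summed over the buses of the region. The scale of $\rho_*$ is therefore nodal price times tie-line admittance.

3) Theorem 6 shows that $\rho_*$ cannot be replaced by any larger multiple of itself. We do not claim that $\rho>\rho_*$ suffices on every network.

## IV. Local Convergence of the Two-level ADMM and Related Issues

### A. A Cutoff in the Number of Inner Iterations

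Put $\hat e=\mathbf jy^*/\|y^*\|$ and

$$h_*=\min\{H(d,d):\ d\in T,\ QAd=\hat e,\ \langle\mathbf jv^*,Ad\rangle=0\}.$$

The minimum is attained under Assumption 1.

**Theorem 3 (Sharp Cutoff).** *Suppose Assumption 1 holds, and let*

$$N_*(\beta)=\frac{2\beta^2\ln\beta}{\rho_*^2}.$$

*For every $\delta\in(0,1)$ there is a $\beta_0$ such that the following claims hold for all $\beta\ge\beta_0$.*

1) *The KKT circle is attracting under $\mathrm{TL}(\beta,N)$ for every $1\le N\le(1-\delta)N_*(\beta)$.*

2) *If $h_*\ne0$, it is unstable under $\mathrm{TL}(\beta,N)$ for every $N\ge(1+\delta)N_*(\beta)$.*

The proof shows why more inner work can hurt. The KKT point is a saddle of (4), and the inner level escapes from it by turning the voltages relative to $\mu$. Each inner iteration amplifies this mismatch by about $1+\rho_*^2/(2\beta^2)$. Each multiplier update multiplies it by about $h_*/\beta$. The cutoff is where these effects balance.

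### B. Exact Inner Minimization

**Theorem 4 (Sign Reversal).** *Suppose Assumption 1(a) holds. There are a constant $h>0$ and a neighborhood of the circle $\{U_\theta x^*\}$ with the following properties.*

1) *For all $\beta>0$ and $\mu\in L^\perp$, every local minimizer $x$ of (4) in this neighborhood satisfies*

$$\langle\mu,\mathbf jQAx\rangle=0,\qquad\langle\mu,QAx\rangle\le-\frac{\|\mu\|^2}{\beta+h}. \tag{7}$$

2) *Let $x^k$ be local minimizers of (4) for $(\mu^k,\beta^k)$ that approach the circle. If $\mu^{k+1}=\mu^k+\beta^kQAx^k$, then*

$$\beta^k\to\infty,\qquad Ax^{k+1}+Ax^k\to0,\qquad\beta^k\|QAx^k\|\to2\|y^*\|.$$

3) *For any such sequence with arbitrary multipliers $\mu^k\in L^\perp$ and $\beta^k\ge h$, we have $\liminf\beta^k\|QAx^k\|\ge\|y^*\|$. For $\mu^k\equiv0$, the limit equals $\|y^*\|$.*

Under Assumption 1(b), such sequences exist: minimize (4) over a small closed invariant neighborhood of the circle, with $\beta^k$ large enough. The theorem is consistent with the global result of [1], which concerns limit points.

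Classical ALM theory therefore cannot explain the benefit of the multiplier in this model. With exact inner minimization, the multiplier doubles the residual. Theorem 3 shows that it helps when the inner level is stopped early. The runs in [1] average fewer than five inner iterations per update, although they also increase the penalty.

### C. Fixing a Reference Bus

Suppose we require one voltage in region 1 to be real, and rotate $x^*$ accordingly. The pair remains KKT, with multiplier zero for the new constraint. The Hessian is unchanged, and $T$ shrinks to a hyperplane $T_0$ that does not contain $\xi$. Hence there is an $\eta\in T_0$ with $QA\eta=\mathbf jy^*$. Admissibility now refers to $T_0$, and Definition 1 to the single fixed point.

**Theorem 5 (Reference Bus).** *Suppose Assumption 1(a) holds and, for some such $\eta$ and some $\Gamma\geq 1$,*

- *$\|v^*\|^2$ and $\|y^*\|^2$ lie in $[R/\Gamma,\Gamma R]$;*
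- *$\|A\eta\|^2$ and $|H(\eta,\eta)|$ are at most $\Gamma R$;*
- *the region-1 blocks of $v^*$, $y^*$ and $A\eta$ have norm at most $\Gamma$.*

*Then there is a $C$, depending only on $\Gamma$, such that:*

1) *vanilla ADMM is unstable for every admissible $\rho\le(1-CR^{-1/3})\rho_*$;*

2) *$x^*$ is not a local minimizer of (4) with $\mu=y^*$ unless $\beta\ge\sqrt R/C-C$.*

The hypotheses say that the data are bounded in region 1 and bounded on average elsewhere. For example, if each bus is a region with a generator away from its limits and no flow limit binds, $\eta$ can be chosen to move only foreign copies and generation.

## V. An Exactly Solvable Network

Consider two buses joined by a line of admittance $g-\mathbf jb$, with $g>0$. Each bus is a region, has voltage magnitude fixed at one, and has a generator of marginal cost $\psi>0$. All other limits are assumed slack on the orbits considered. For $\rho$ near $\rho_*$, it suffices that they are slack at the optimum.

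**Theorem 6 (Sharpness and Rotating Waves).** *The optimum satisfies Assumption 1, with $\rho_*=\psi\sqrt{g^2+b^2}$ and $h_*=2\psi g$. Under vanilla ADMM with globally solved subproblems:*

1) *the optimal circle is attracting for every $\rho>\rho_*$;*

2) *for every $\rho<\rho_*$, there are two attracting rotating waves, with frequencies $\pm\omega$ given by*

$$4\sin^2\frac\omega2=\frac{\rho_*^2-\rho^2}{\rho_*^2-\rho^2+2\psi g\rho};$$

3) *for $\rho$ slightly below $\rho_*$, the cost along these waves is below the optimal cost.*

A constant residual with a cost below the optimum is the behavior reported in [1] at $\rho=5000$. We have not rerun that experiment and do not claim that it was a rotating wave. The identity $\|y^t\|=\rho\|w^t\|$ provides a direct test.

## VI. Conclusion

Phase symmetry ties the stability of distributed AC OPF in rectangular coordinates to the number $\rho_*$. Vanilla ADMM needs a penalty of at least $\rho_*$. The two-level ADMM converges locally with a large fixed penalty if it takes fewer than about $2\rho_*^{-2}\beta^2\ln\beta$ inner iterations per update. It remains open to characterize the networks on which $\rho>\rho_*$ is sufficient, and to extend the cutoff to adaptive penalties.

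## References

[1] K. Sun and X. A. Sun, "A two-level ADMM algorithm for AC OPF with global convergence guarantees," *IEEE Trans. Power Syst.*, 2021; arXiv:2008.12139.

[2] T. Erseghe, "Distributed optimal power flow using ADMM," *IEEE Trans. Power Syst.*, vol. 29, 2014.

[3] K. Christakou, D.-C. Tomozei, J.-Y. Le Boudec, and M. Paolone, "AC OPF in radial distribution networks, Part I," arXiv:1503.06809.

[4] S. M. Harwood, "Analysis of the alternating direction method of multipliers for nonconvex problems," arXiv:1902.07815.

[5] K. Sun and X. A. Sun, "A two-level distributed algorithm for nonconvex constrained optimization," arXiv:1902.07654.

[6] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751.

[7] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

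[8] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," arXiv:1511.06324.

[9] M. V. Dolgopolik, "Convergence analysis of primal-dual augmented Lagrangian methods and duality theory," arXiv:2409.13974.

[10] M. Krupa, "Bifurcations of relative equilibria," *SIAM J. Math. Anal.*, vol. 21, 1990.

[11] M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli, "Non-reciprocal phase transitions," *Nature*, vol. 592, 2021.

[12] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[13] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Program.*, vol. 10, 1976.

[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

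## Appendix

### A. Two Preliminary Facts

Let $\mathcal L$ be the cost plus the constraints of $\mathcal X$ weighted by their KKT multipliers. Then $\nabla\mathcal L(x^*)=-A^\top y^*$, and $\nabla\mathcal L$ commutes with each regional rotation. Differentiating along these rotations gives

$$H(\xi_r,d)=-\langle\mathbf jy_r^*,Ad\rangle,\qquad H(\xi,d)=-\langle\mathbf jy^*,Ad\rangle. \tag{8}$$

The second fact is standard.

**Lemma 1.** *Let a smooth map commute with rotations and have a circle of nonzero fixed points. If its derivative has $1$ as a simple eigenvalue and all other eigenvalues in the open unit disc, the circle is attracting. If some eigenvalue has modulus above one, the circle is unstable. The latter claim also holds for a fixed point of a map without symmetry.*

*Proof.* Passing to the quotient by rotations removes one eigenvalue $1$. In the first case, the quotient map is a local contraction in a suitable norm. The phase increments are bounded by a multiple of the distance to the circle, so they are summable at a linear rate.

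In the second case, let $E_1$ be the expanding spectral subspace and $E_0$ the complementary one. In adapted norms on a small ball, the map preserves and expands differences whose $E_1$ component dominates their $E_0$ component. Hence each translate of $E_1$ contains at most one point whose trajectory stays in the ball. Fubini's theorem finishes the proof. ∎

The lemma applies to a rotating wave after composing the map with $e^{-\mathbf j\omega}$.

### B. Proofs of Theorems 1 and 2

Every regular normal to $\mathcal X$ is orthogonal to the velocity of rotation, and by continuity so is every limiting normal. Stationarity in (2) therefore gives $\langle\mathbf js^t,v^{t+1}\rangle=0$. Substituting $s^t=w^t-y^t/\rho$ and $v^{t+1}=w^{t+1}+(y^{t+1}-y^t)/\rho$ yields (6). For a wave, (6) reads $\rho^2\|w\|^2\sin\omega=\|y\|^2\sin\omega$, and the residual is $\|y^{t+1}-y^t\|/\rho$. This proves Theorem 1.

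In terms of $s$, iteration (3) is $s^+=Qs+JAx(s)$, with derivative $Q+JK$. For $\tau\in(0,1]$, define on $T$

$$H_\tau(d)=H(d,d)+\rho\tau\|PAd\|^2+\rho\tau^{-1}\|QAd\|^2.$$

**Lemma 2.** *If $\rho$ is admissible and $H_\tau$ takes a negative value for some $\tau\in(0,1)$, then $Q+JK$ has a real eigenvalue above one.*

*Proof.* Since $H_1$ is positive definite, some $H_\tau$ with $\tau\in(0,1)$ has a kernel vector $d\ne0$. Put $a=Ad$. Then $a\ne0$, since otherwise $H_1(d)=0$. With $e=(1-\tau)(Pa-Qa/\tau)$, the kernel equation reads $(H+\rho A^\top A)d=\rho A^\top e$ on $T$. Thus $Ke=a$, and

$$(Q+JK)e=Pa-Qa/\tau=e/(1-\tau).\qquad∎$$

Choose $\eta\in T$ with $QA\eta=\mathbf jy^*$, and take $d=\xi+t\eta$ and $\tau=t\rho_*$. By (8), $H(d,d)=-2t\|y^*\|^2+O(t^2)$. Also $\|PAd\|^2=\|v^*\|^2+O(t)$ and $\|QAd\|^2=t^2\|y^*\|^2$. Therefore

$$H_\tau(d)=-2t\|y^*\|^2(1-\rho/\rho_*)+O(t^2),$$

which is negative for small $t>0$ when $\rho<\rho_*$. Lemmas 1 and 2 prove Theorem 2. ∎

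### C. Proof of Theorem 3

Put $\epsilon=1/\beta$. All estimates are for $\epsilon\to0$, and are uniform in $N\ge1$ and in the complex spectral parameter $\nu$ with $|\nu|\ge1$.

**Step 1: Linearization.** Let $D=P+Q/\sqrt3$ and $M=DKD+Q/3$. The matrix $M$ is symmetric and positive semidefinite. Let $w,z,\mu$ now denote perturbations, and set

$$p=\sqrt3\,\mu/\rho,\qquad\chi=w-\tfrac{\sqrt3}2z-p.$$

Then $s=D\chi$, and (5) linearizes to $\chi^+=M\chi-\frac23p$. An inner level starts with $z=0$, so $p=-Q\chi^0$. Hence

$$\chi^N=\chi^0+GW\chi^0,\qquad G=\sum_{i=0}^{N-1}M^i,\qquad W=M-I+\tfrac23Q.$$

The multiplier update adds $Q(\chi^N-\chi^0)$ to $p$ and resets $z$. One outer iteration therefore has derivative $\mathcal T=I+JGW$.

Rotation invariance gives $K\mathbf js^*=\mathbf jv^*$. Since $W=D(K-P)D$, it follows that

$$W\chi^*=0\quad\text{for}\quad\chi^*=\mathbf jv^*-\sqrt3\,\mathbf jy^*/\rho. \tag{9}$$

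Let $(m_i,\phi_i)$ be orthonormal eigenpairs of $M$, and put $q_i=Q\phi_i$. For $m_i\neq1$, put

$$\gamma_i=\frac{2(m_i-2/3)}{1-m_i}=-2+\frac{2}{3(1-m_i)}.$$

Direct expansion gives $J\mathcal TJ=M^N-2G(M-\frac23I)Q$. If no $m_i$ equals one, as Step 3 will show, Sylvester's determinant identity gives

$$\det(\nu I-\mathcal T)=\prod_i(\nu-m_i^N)\ \det\nolimits_{L^\perp}\Big(I+\sum_i\gamma_i\frac{1-m_i^N}{\nu-m_i^N}\,q_iq_i^\top\Big). \tag{10}$$

**Step 2: Infinite penalty.** Let $\mathcal V=AT$, with orthogonal projector $\Pi$, and let $\mathcal C=\mathcal V\cap L$. For $a\in\mathcal V$, put $\hat H(a,a)=\min\{H(d,d):d\in T,\ Ad=a\}$. Regard $\hat H$ as a symmetric operator that vanishes on $\mathcal V^\perp$. By Assumption 1(b) and (8), this is well defined, and the form $\hat H$ on $\mathcal C$ is positive semidefinite with kernel $\mathbb R\,\mathbf jv^*$. Moreover, $K=(I+\hat H/\rho)^{-1}\Pi$, so

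$$M=M_0-D\hat HD/\rho+O(\epsilon^2),\qquad M_0=D\Pi D+Q/3. \tag{11}$$

By Assumption 1(a), $\mathcal V+L$ is the whole space. The principal-angle decomposition splits it orthogonally into $\mathcal C$, $\mathcal V^\perp\cap L$, $\mathcal V\cap L^\perp$, and planes spanned by a vector of $L$ and a vector of $L^\perp$. On the first three pieces, $M_0$ equals $1$, $0$ and $2/3$, respectively. On each plane, for some $a\in(0,1)$,

$$M_0=\begin{pmatrix}a&\sqrt{a(1-a)/3}\\ \sqrt{a(1-a)/3}&(2-a)/3\end{pmatrix}.$$

Its eigenvalues satisfy $0<m_2<\frac13<m_1<1$ and $m_1m_2=a/3$. The lower right entry of $(I-M_0)^{-1}$ is $3$.

Let $\Delta_0(\nu)$ be the matrix in parentheses in (10), formed with the eigenvalues of $M_0$ other than one. It is the identity on $\mathcal V\cap L^\perp$. On a plane, the weights $\omega_i=\gamma_i\|q_i\|^2$ satisfy $\omega_1+\omega_2=0$ and $\omega_1(m_1-m_2)=2m_1m_2$. The corresponding entry of $\Delta_0$ is thus

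$$\frac{(\nu-m_1^N)(\nu-m_2^N)-b_N(\nu-1)}{(\nu-m_1^N)(\nu-m_2^N)},\qquad b_N=2m_1m_2\sum_{i=0}^{N-1}m_1^im_2^{N-1-i}.$$

The numerator is a monic quadratic that is positive at $\nu=\pm1$. Its constant term $(m_1m_2)^N+b_N$ is positive, increases with $m_1$ and $m_2$, and equals one at $(m_1,m_2)=(1,\frac13)$. Hence both roots lie in the open unit disc.

Since $\Delta_0\to I$ uniformly as $N\to\infty$, and also as $\nu\to\infty$, the inverse $\Delta_0^{-1}$ is uniformly bounded. Note that $\Delta_0(1)=I$.

**Step 3: Large finite penalty.** Apply symmetric perturbation theory [14] to (11). The eigenvalues that leave $1$ are $1-h_i/\rho+O(\epsilon^2)$, where the $h_i$ are the eigenvalues of the form $\hat H$ on $\mathcal C$. The spectrum of $M$ thus consists of three groups:

- *fast* eigenvalues, in $[0,1-c_0]$ for a fixed $c_0>0$;
- *slow* eigenvalues, with $1-m_i$ positive and of exact order $\epsilon$;
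- one eigenvalue $1+\kappa$ with $\kappa=O(\epsilon^2)$, whose unit eigenvector $\phi$ tends to $\mathbf jv^*/\|v^*\|$.

Eigenvectors in the last two groups are within $O(\epsilon)$ of $\mathcal C\subset L$. Hence the slow $q_i$, and $q:=Q\phi$, are $O(\epsilon)$.

Let $\sum'$ run over the fast and slow eigenvalues, and define

$$\Delta(\nu)=I+{\sum}'\gamma_i\frac{1-m_i^N}{\nu-m_i^N}q_iq_i^\top,\qquad S={\sum}'\gamma_iq_iq_i^\top,\qquad X={\sum}'\frac{q_iq_i^\top}{1-m_i}.$$

Each slow term of $\Delta$ is $O(\epsilon)$, because $|1-m_i^N|\le|\nu-m_i^N|$. The fast part is a function of $M$ that is analytic and uniformly bounded on the disc of radius $1-c_0/2$. By Cauchy's formula, it differs from its value at $M_0$ by $O(\epsilon)$. Thus $\Delta=\Delta_0+O(\epsilon)$, and $\Delta^{-1}$ is uniformly bounded. In particular,

$$S=\Delta(1)-I=O(\epsilon),\qquad\tfrac23X=S+2(I-qq^\top)=2I+O(\epsilon). \tag{12}$$

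By (9), $(I-M)\chi^*=\frac23Q\chi^*$. Put $k_0=\langle\phi,\chi^*\rangle$, so that $k_0\to\|v^*\|$. Expanding $\chi^*$ in eigenvectors gives

$$\kappa k_0=-\tfrac23\langle q,Q\chi^*\rangle,\qquad Q\chi^*=k_0q+\tfrac23XQ\chi^*.$$

By (12), $k_0q=-(I+O(\epsilon))Q\chi^*$. Since $Q\chi^*=-\sqrt3\,\mathbf jy^*/(2\beta)$, we obtain

$$\kappa=(1+o(1))\frac{\rho_*^2}{2\beta^2},\qquad\sqrt\gamma\,q\to\hat e,\quad\text{where }\gamma:=\frac{2(1/3+\kappa)}\kappa. \tag{13}$$

**Step 4: A scalar equation.** Put $\Lambda=(1+\kappa)^N$. By (13), $\Lambda=\beta^{(1+o(1))N/N_*}$. Separating the last eigenvalue in (10) gives

$$\det(\nu I-\mathcal T)={\prod}'(\nu-m_i^N)\,\det\Delta(\nu)\,\big[\nu-\Lambda+(\Lambda-1)\gamma q^\top\Delta(\nu)^{-1}q\big].$$

By (9), $\nu=1$ is a root, so $\gamma q^\top\Delta(1)^{-1}q=1$. Furthermore,

$$\Delta(\nu)=\Delta(1)-(\nu-1)Z(\nu),\qquad Z(\nu)={\sum}'\frac{\gamma_iq_iq_i^\top}{\nu-m_i^N}.$$

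The bracket therefore equals

$$(\nu-1)\big[1+(\Lambda-1)\Psi(\nu)\big],\qquad\Psi(\nu)=\gamma q^\top\Delta(\nu)^{-1}Z(\nu)\Delta(1)^{-1}q. \tag{14}$$

Apart from one eigenvalue $1$, the eigenvalues of $\mathcal T$ with $|\nu|\ge1$ are exactly the zeros of $1+(\Lambda-1)\Psi$.

We always have $Z=O(1)$, since each slow term is $O(\epsilon)/(1-m_i)$. If $N\le\beta^{3/2}$, then $\Lambda-1=o(1)$, so there is no zero.

If $N>\beta^{3/2}$, every fast or slow $m_i^N$ is exponentially small in $\sqrt\beta$. Then $\nu Z(\nu)=S+O(\epsilon^2)$ and $\Delta(\nu)=I+O(\epsilon)$, so

$$\nu\Psi(\nu)=\hat e^\top S\hat e+o(\epsilon)=O(\epsilon). \tag{15}$$

For $N\le(1-\delta)N_*$, we have $\Lambda\epsilon\to0$, and again there is no zero. Lemma 1 proves claim 1.

**Step 5: Instability.** Let $d$ attain $h_*$, and put $a=Ad$ and $\chi_0=\sqrt3D^{-1}a$. Direct substitution gives

$$(I-M_0)\chi_0=\hat e,\qquad\langle\hat e,\chi_0\rangle=3,\qquad\chi_0\perp\mathbf jv^*.$$

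By minimality, $\hat H(a,a)=h_*$, and $\hat H(a,a')=0$ for every $a'\in\mathcal C$ orthogonal to $\mathbf jv^*$.

Let $\chi={\sum}'\phi_i\langle q_i,\hat e\rangle/(1-m_i)$. This vector is bounded, is orthogonal to $\phi$, and satisfies $(I-M)\chi=\hat e-\langle q,\hat e\rangle\phi$. Each of its limit points is therefore $\chi_0+a'$ with $a'$ as above. Using (11) and $\langle\phi,\chi_0\rangle\to0$,

$$\begin{aligned}\hat e^\top X\hat e&=\langle\chi_0,(I-M_0)\chi\rangle\\&=3-\langle q,\hat e\rangle\langle\phi,\chi_0\rangle-\hat H(D\chi_0,D\chi)/\rho+O(\epsilon^2)\\&=3-3h_*/\rho+o(\epsilon).\end{aligned}$$

By (12), $\hat e^\top S\hat e=-h_*\epsilon+o(\epsilon)$.

Now let $h_*\ne0$ and $N\ge(1+\delta)N_*$, so that $\Lambda\epsilon\to\infty$. By (15), the real function $1+(\Lambda-1)\Psi(\nu)$ is negative at $\nu=\operatorname{sign}h_*$. It tends to one as $|\nu|\to\infty$. It therefore has a real zero with $|\nu|>1$, and Lemma 1 proves claim 2. ∎

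### D. Proof of Theorem 4

By linear independence, the constraint functions active at $x^*$ and the vector $QAx$ are part of a smooth coordinate system near $x^*$. Changing only the coordinate $QAx$ keeps a point in $\mathcal X$. Let $h$ bound the second derivatives of $c$ in unit directions of this coordinate. Rotation carries these properties around the circle.

Let $x$ be a local minimizer, and put $r=QAx$. Choose the coordinate curve $x(t)\in\mathcal X$ through $x$ with $QAx(t)=r+t\mathbf j\mu$. The function

$$\varphi(\theta,t)=\Phi(U_\theta x(t))=c(x(t))+\langle\mu,e^{\mathbf j\theta}(r+t\mathbf j\mu)\rangle+\tfrac\beta2\|r+t\mathbf j\mu\|^2$$

has a local minimum at the origin. There,

$$\varphi_\theta=\langle\mu,\mathbf jr\rangle,\quad\varphi_{\theta\theta}=-\langle\mu,r\rangle,\quad\varphi_{\theta t}=-\|\mu\|^2,\quad\varphi_{tt}\le(\beta+h)\|\mu\|^2.$$

The conditions $\varphi_\theta=0$ and $\nabla^2\varphi\succeq0$ give (7).

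Put $y=\mu+\beta r$. Stationarity in the coordinate $QAx$ says that $-y$ is the partial gradient of $c$ in that coordinate. Hence $U_{-\theta_k}x^k\to x^*$ implies $e^{-\mathbf j\theta_k}y^k\to y^*$, whatever the $\mu^k$ are. Also, (7) gives

$$\langle\mu,\mathbf jy\rangle=0,\qquad\langle\mu,y\rangle\le\frac{h}{\beta+h}\|\mu\|^2. \tag{16}$$

In claim 2, $\mu^k=y^{k-1}$. Since $\|r^k\|\ge\|\mu^k\|/(\beta^k+h)$ and $r^k\to0$, we have $\beta^k\to\infty$. Then (16) gives $\sin(\theta_k-\theta_{k-1})\to0$ and $\limsup\cos(\theta_k-\theta_{k-1})\le0$. Thus $e^{\mathbf j(\theta_k-\theta_{k-1})}\to-1$. This proves the sign reversal and gives $\beta^k\|r^k\|=\|y^k-y^{k-1}\|\to2\|y^*\|$.

Finally, (16) implies

$$\beta^2\|r\|^2=\|y-\mu\|^2\ge\|y\|^2+\frac{\beta-h}{\beta+h}\|\mu\|^2,$$

with equality for $\mu=0$. This proves claim 3. ∎

### E. Proof of Theorem 5

For $0<t\le1$, the vector $d=\xi-\xi_1+t\eta$ lies in $T_0$. We use (8) and $\langle y^*,v^*\rangle=0$. With constants depending only on $\Gamma$,

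$$\begin{aligned}H(d,d)&=-2t\|y^*\|^2+O(1+t^2R),\\ \|PAd\|^2&=\|v^*\|^2+O(1+tR),\\ \|QAd\|^2&=t^2\|y^*\|^2+O(1).\end{aligned}$$

Take $t=R^{-1/3}$ and $\tau=t\rho_*$. By enlarging $C$, we may assume that $R$ is large enough for $\tau<1$. For $\rho\le\rho_*$,

$$H_\tau(d)=-2R^{-1/3}\|y^*\|^2(1-\rho/\rho_*)+O(R^{1/3}).$$

This is negative once $1-\rho/\rho_*\ge CR^{-1/3}$. Lemma 2 does not use the symmetry, so claim 1 follows.

Local minimality in (4) requires $H(d,d)+\beta\|QAd\|^2\ge0$. With $t=R^{-1/2}$, the first term is at most $-2\sqrt R/\Gamma+O(1)$, and $\|QAd\|^2=O(1)$. This proves claim 2. ∎

### F. Proof of Theorem 6

**The optimum.** Put $\sigma=\psi(g+\mathbf jb)/\rho$ and $a=2\operatorname{Re}\sigma>0$. Region $r$ has its own voltage $\alpha_r$, with $|\alpha_r|=1$, and a free copy $\hat\alpha_r$ of the voltage of the other bus $r'$. After generation is eliminated, its cost is a constant minus $\rho\operatorname{Re}(\sigma\alpha_r\overline{\hat\alpha_r})$.

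Under consensus, the total cost is a constant minus $2\psi g\cos(\arg\alpha_1-\arg\alpha_2)$. Thus all voltages equal to one is a global optimum satisfying Assumption 1. The multipliers are $\rho\sigma$ on the copies and $-\rho\sigma$ on the own voltages, so $\rho_*=\rho|\sigma|$.

In the definition of $h_*$, let $\theta_r$ be the phase velocity of $\alpha_r$. The constraints give $\hat\alpha_r$ the velocity $\mathbf j(\theta_{r'}+\sigma/|\sigma|)$ and require $\theta_1+\theta_2=-\psi g/\rho_*$. Then

$$H(d,d)=2\psi g(\theta_1-\theta_2)^2-2\rho_*(\theta_1+\theta_2),$$

whose minimum is $2\psi g$.

**The iteration.** Let $w_r$ be the consensus value of bus $r$, and let $\rho u_r$ be the multiplier of $\alpha_r$. Minimizing (2) first over $\hat\alpha_r$ gives

$$f_r=w_r-u_r+\bar\sigma(w_{r'}+u_{r'}),\qquad\alpha_r=f_r/|f_r|,\qquad\hat\alpha_r=w_{r'}+u_{r'}+\sigma\alpha_r.$$

This is the unique global minimizer whenever $f_r\ne0$. The updates are

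$$2w_r^+=w_r+u_r+\alpha_r+\sigma\alpha_{r'},\qquad2u_r^+=u_r-w_r+\alpha_r-\sigma\alpha_{r'}.$$

The sums ($+$) and differences ($-$) over the two regions form two linear systems. Their transfer functions from $\alpha$ to $f$ are

$$G_\pm(\zeta)=\frac{1-|\sigma|^2\pm a(2\zeta-1)}{E(\zeta)},\qquad E(\zeta)=2\zeta^2-2\zeta+1.$$

For $|\zeta|=1$, the steady response to $\alpha_1^t=\alpha_2^t=\zeta^t$ is an ADMM trajectory exactly when $G_+(\zeta)>0$.

In the rotating frame, the linearized feedback is $\delta\alpha=\mathbf j\operatorname{Im}(\delta f)/G_+(\zeta)$. Since $G_\pm$ have real coefficients, the matrix determinant lemma shows that the two characteristic polynomials are proportional to

$$E(\zeta\nu)E(\bar\zeta\nu)\Big[1-\frac{G_\pm(\zeta\nu)+G_\pm(\bar\zeta\nu)}{2G_+(\zeta)}\Big]. \tag{17}$$

**Claim 1.** Take $\zeta=1$ and $f_0=G_+(1)=1+a-|\sigma|^2$. The roots of (17) are the two roots of $E$, which have modulus $1/\sqrt2$, together with $1$, $a/f_0$, $0$ and $1-a/f_0$. If $|\sigma|<1$, then $0<a/f_0<1$, and Lemma 1 applies.

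**Claim 2.** Let $|\sigma|>1$, and put $f_1=a+|\sigma|^2-1$ and $e=(|\sigma|^2-1)/f_1\in(0,1)$. Then

$$1-\frac{G_+(\zeta)}{f_1}=\frac{2(\zeta^2-(2-e)\zeta+1)}{E(\zeta)},\qquad1-\frac{G_-(\zeta)}{f_1}=\frac{2(\zeta^2-e\zeta+e)}{E(\zeta)}.$$

Thus $\zeta=e^{\pm\mathbf j\omega}$ with $2\cos\omega=2-e$ gives $G_+(\zeta)=f_1>0$. These are the stated waves. Up to constant factors, (17) becomes $(\nu-1)p_+(\nu)$ and $p_-(\nu)$, where

$$\begin{aligned}p_+&=2\nu^3-(4-5e+e^2)\nu^2+(3-3e+\tfrac12e^2)\nu-1,\\ p_-&=2\nu^4-(2-e)(1+e)\nu^3+B\nu^2-\tfrac32e(2-e)\nu+e,\end{aligned}$$

and $B=1+2e-\frac72e^2+e^3>0$.

By Jury's test, a cubic $p=\sum a_i\nu^i$ has all roots in the open unit disc if

$$p(1)>0>p(-1),\qquad|a_0|<a_3,\qquad|a_0a_2-a_1a_3|<a_3^2-a_0^2.$$

The coefficients of $p_+$ alternate in sign, $p_+(1)=2e-e^2/2>0$, and the last condition reads $2-e<3$. So $p_+$ passes the test.

Since $e<2$, one Schur–Cohn step reduces $p_-$ to

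$$\frac{2p_-(\nu)-e\nu^4p_-(1/\nu)}{(2-e)\nu}=(2+e)\nu^3-(2+2e-\tfrac32e^2)\nu^2+B\nu-e(2-e).$$

Its coefficients alternate in sign, its value at one is $(1-e)^2(1+e)>0$, and $a_3^2-a_0^2>3$. Moreover,

$$a_1a_3-a_0a_2=2+e-7e^2+\tfrac72e^3-\tfrac12e^4\in[-1,3).$$

So it also passes the test, and Lemma 1 shows that both waves are attracting.

**Claim 3.** Along a wave,

$$\hat\alpha_r/\alpha_r-1=2\zeta\big(e+\sigma(\zeta-1)\big)/E(\zeta).$$

The cost of each region minus its cost at the optimum is therefore

$$-\rho\operatorname{Re}\big[\bar\sigma(\hat\alpha_r/\alpha_r-1)\big]=-\rho e(a+|\sigma|^2)+O(e^{3/2}).$$

This is negative for $\rho$ slightly below $\rho_*$, where $e$ is small. ∎
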